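# LENGTH INFLATION UNDER CENTERED PRUNING ERRORS: SHARP BOUNDS AND EXACT REPAIRS FOR MARKOV REASONING CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pruned reasoning models write longer chains of thought, and it is unclear how much of this is avoidable. We study the question for an arbitrary finite Markov model of generation whose logits carry centered random errors, drawn once and then fixed. The errors may be Gaussian or functions of independent mask variables. Their size is measured by a variance parameter $\Delta$ that also counts correlations between states. We prove that the average length and answer distribution equal those of a deterministic logit perturbation of size at most $\Delta$, although the errors themselves can have size $\sqrt\Delta$. The $k$-th moment of the length is controlled by perturbations of size $k\Delta$. For Gaussian errors that are independent across states, we obtain the optimal constants.

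Suppose the dense model needs at most $H$ tokens in expectation from every state, and put $\lambda=\Delta\sqrt H$. For $\Delta\le1$, the worst-case inflation of the mean length is $\exp\Theta(\lambda+\lambda^2)$. Over an explicit range of $t$, the worst-case probability of exceeding $tH$ tokens is $\exp(-\Theta((\log t)^{3/2}/\lambda))$.

The inflation of the mean can be removed exactly, at every horizon. Planting loop-erased rollouts in the mask does so, on average, for unbiased masks drawn independently across states. On-policy distillation does so for any fixed mask, given one trainable bias per token and per type of dense state.

## 1 INTRODUCTION

Pruning makes each token cheaper, but pruned reasoning models use more tokens. In the study that introduced SCOUT (Anonymous, 2027), Qwen3-8B at 80% sparsity decodes about 2.2 times faster per token and writes about 2.2 times as much. That study ends by asking whether longer generations are forced by lost capacity or can be optimized away.

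Its theory does not reach this question. A per-token KL divergence of $\delta$ bounds the total variation between $H$-token rollouts by $\sqrt{H\delta/2}$. The bound is empty once $\delta\gg1/H$, and practice uses $\delta\ge0.01$ with thousands of tokens. It also does not control mean length, which can be dominated by rare, long rollouts.

One might hope that errors without a systematic direction cancel. The obstacle is that a mask is drawn only once. A model that returns to a state meets the same error again, and errors that favor returning are met most often. We determine how much damage this selection effect can do in a finite Markov chain with centered logit errors of the two kinds defined in Section 3.1.

- **A comparison theorem.** For every such chain, each moment of the length is bounded by worst-case deterministic perturbations whose size is proportional to the *variance* of the errors (Theorem 4.1). For i.i.d. Gaussian errors, the first-moment bound is an equality on every search tree with one answer (Theorem 5.1).
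- **The tolerance is $H^{-1/2}$.** Average accuracy and length are stable when $\Delta\ll H^{-1/2}$. Some chains collapse for almost all masks when $\Delta\gg H^{-1/2}$. We give matching bounds on the mean and the tail of the length (Theorems 4.2, 5.2 and 5.3).
- **Two exact repairs.** Under the conditions of Sections 3.2 and 3.3, a mask update or an on-policy weight update restores the answer distribution without increasing the mean length (Theorem 4.3). Fitting the same weights on dense rollouts can leave an exponential blow-up.

The results are theoretical, and the lower bounds use constructed chains. We do not claim that any deployed pruning method satisfies our error assumptions.

## 2 RELATED WORK

**Compressed reasoning models.** Longer and unfinished generations are reported by Lucas et al. (2026), Nguyen et al. (2026) and Felicio (2026). Kolawole et al. (2026) observe in looped models that errors redrawn at each call heal, while fixed errors mostly persist. Imitation learning bounds sequence-level error through per-step error (Ross et al., 2011; Foster et al., 2024), without using cancellation between centered errors. Kim et al. (2025) model chain of thought as a Markov chain.

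**Random walks in random environments.** Our pruned model is such a walk. The auxiliary chain in our proof is due to Kalikow (1981). Sabot (2004) used it for low-disorder expansions on $\mathbb Z^d$, and Enriquez & Sabot (2006) bounded it by integration by parts in Dirichlet environments. Our first-moment argument follows these ideas. Mannor et al. (2007) give related second-order approximations for estimated value functions, and Lemma A.1 is in the spirit of O'Cinneide (1993).

Finer behavior is known for particular geometries: the line (Solomon, 1975; Kesten et al., 1975), trees (Lyons & Pemantle, 1992) and lattices (Sznitman, 2000). Our new step is to apply Kalikow's construction repeatedly, under measures tilted by products of Green functions. To our knowledge, this gives the first comparison inequality for all moments that holds on every finite directed graph.

**Bias correction.** Our mask update uses the algorithm of Wilson (1996). It is a Markov-chain analogue of the result of Dereziński et al. (2019), who remove the bias of least squares by adding one volume sample. The weight update is on-policy distillation (Agarwal et al., 2024). Its analysis uses the classical fact that occupancies can be matched by a memoryless policy (Derman & Strauch, 1966).

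## 3 METHOD

We first describe generation and the errors caused by pruning (Section 3.1). We then define a mask update (Section 3.2) and a weight update (Section 3.3).

### 3.1 Problem Formulation and Approach

A *reasoning chain* has finitely many working states and finitely many terminal states, called answers. At a working state $x$, the dense model emits one of finitely many tokens $y$ with probability $P(y\mid x)>0$ and moves to a state $x\cdot y$. Some answer is reachable from every state. We write $x'\preceq x$ if $x$ is reachable from $x'$, including $x'=x$.

Every autoregressive model with a token budget has this form, with prefixes as states. Coarser states describe reasoning that backtracks.

Let $\tau$ be the number of tokens generated from a prompt state $u$. For a model $Q$, let $G^Q(u,x)$ be the expected number of visits to $x$. Define the token flow and the mean length by

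$$f^Q(u;x,y)=G^Q(u,x)\,Q(y\mid x),\qquad L^Q(u)=\sum_xG^Q(u,x).$$

The flows into the answers give the answer distribution.

The pruned model is

$$Q(y\mid x)\propto P(y\mid x)\,e^{\varepsilon(x,y)},\qquad \mathbb E\,\varepsilon=0, \tag{1}$$

where $\varepsilon$ is drawn once, before generation. We call $\varepsilon(x,\cdot)$ a *row* and write $\operatorname{osc}v=\max v-\min v$. We consider two error models.

**(G) Gaussian errors.** The array $\varepsilon$ is jointly Gaussian, and

$$\Delta=\max_{x,y,z}\ \sum_{x'\preceq x}\ \max_{a,b}\ \operatorname{Cov}\big(\varepsilon(x,y)-\varepsilon(x,z),\ \varepsilon(x',a)-\varepsilon(x',b)\big).$$

**(M) Random masks.** The array $\varepsilon$ is any function of independent, finite-valued variables $m_1,\dots,m_d$. Changing $m_i$ changes row $x$ by a vector of oscillation at most $c_i(x)$, and

$$\Delta=\frac14\max_x\sum_ic_i(x)\sum_{x'\preceq x}c_i(x').$$

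The errors are *row-independent* if the rows are independent in (G), or if each $m_i$ affects one row in (M). Then $\Delta$ is the largest variance of a logit gap, or its bounded-differences proxy. When states are prefixes, $\Delta$ sums correlations along a single rollout.

We compare these errors with deterministic ones. Let $\mathcal B(\beta)$ be the set of models $P'(y\mid x)\propto P(y\mid x)e^{b(x,y)}$ with $\operatorname{osc}b(x,\cdot)\le\beta$ for every $x$. Put

$$H_\beta=\max_{P'\in\mathcal B(\beta)}\ \max_u L^{P'}(u).$$

Throughout, $H$ is any upper bound on the dense horizon $H_0$, and

$$\lambda=\Delta\sqrt H .$$

Unless a mask is fixed, $\mathbb E$ and $\Pr$ average over both the errors and the rollout.

### 3.2 Mask Update

Here we also allow transitions to be deleted. Let $Q(y\mid x)\propto W(x,y)$, where the rows of $W\ge0$ are independent and $\mathbb E\,W(x,y)=P(y\mid x)$. A *planted mask* is drawn in two steps.

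1. Start with a forest consisting of the answers. Run the dense model from a state outside the forest until it hits the forest, erase the loops, and add the remaining path. Repeat until every working state $x$ has been assigned a token $T(x)$.
2. Draw the rows independently, reweighting the law of row $x$ by $W(x,T(x))/P(T(x)\mid x)$.

For example, suppose the original mask keeps each transition independently with probability $q>0$. The planted mask keeps the forest, and keeps every other transition with probability $q$. Nothing is retrained.

### 3.3 Weight Update

Now fix an arbitrary error array $\varepsilon$. Suppose each state has a *type* $s(x)$ that suffices for the dense model. That is, the available tokens, $P(\cdot\mid x)$ and $s(x\cdot y)$ depend on $x$ only through $s(x)$, and each answer is its own type. The errors may depend on the whole state.

We train one bias per type and token:

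$$Q_b(y\mid x)\propto P(y\mid x)\,e^{\varepsilon(x,y)+b(s(x),y)}.$$

We call $b$ an *on-policy fixed point* if it minimizes

$$b'\ \mapsto\ \sum_xG^{Q_b}(u,x)\,D_{\rm KL}\big(P(\cdot\mid x)\,\|\,Q_{b'}(\cdot\mid x)\big). \tag{2}$$

This is SCOUT's on-policy surrogate on complete rollouts, with all tokens weighted equally. The *teacher-forced fit* minimizes (2) with $G^P$ in place of $G^{Q_b}$.

## 4 LENGTH ANALYSIS

Full proofs for this section are in Appendices A and B.

**Theorem 4.1 (Comparison).** *Assume (G) or (M), and let $\beta_k=k\Delta$. For row-independent Gaussian errors, one may take $\beta_k=(k-\frac12)\Delta$. For every reasoning chain and prompt $u$:*

*(a) Some $P'\in\mathcal B(\beta_1)$ satisfies $\mathbb E f^Q(u;x,y)=f^{P'}(u;x,y)$ for all $x,y$. In particular, $P'$ has the average length and answer distribution of the pruned model.*

*(b) For every integer $k\ge1$,*

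$$\frac{\mathbb E\,\tau^k}{k!}\ \le\ \mathbb E\binom{\tau+k-1}{k}\ \le\ \prod_{j=1}^kH_{\beta_j}. \tag{3}$$

*Proof sketch.* A Green function is a ratio of linear forms in any one row of weights. Its logarithm is therefore 1-Lipschitz in that row, however often the state is visited. Tilting the errors by a product of $k$ such functions moves their mean by at most $k\Delta$. Averaged flows are still flows, so they belong to a deterministic model with logit error at most $k\Delta$. The $k$-th moment is a sum of products of $k$ Green functions, and we remove one factor at a time. □

Inequality (3) does not involve the number of states, the vocabulary size or the smallest token probability. For any $\gamma\ge\Delta$, it gives $\Pr(\tau>tH_\gamma)\le k!\,t^{-k}$ with $k=\lfloor\gamma/\Delta\rfloor$. The next result needs only the dense horizon.

**Theorem 4.2 (Horizon bounds).** *Assume (G) or (M), with $\Delta>0$.*

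*(a) The average answer distribution is within total variation $\lambda/4$ of the dense one, and $\mathbb E\tau\le8He^{\lambda^2/4}$. If $\lambda<1$, then also*

$$|\mathbb E\tau-L^P(u)|\le \frac{\lambda H}{1-\lambda}.$$

*(b) If $\lambda\le\sqrt{\log t}\le\lambda t^{1/4}/8$, then*

$$\Pr(\tau>tH)\le\exp\Big(-\frac{(\log t)^{3/2}}{4\lambda}\Big).$$

*(c) For row-independent errors, the probability of any set of answers has variance at most $3\lambda/4$ over the draw of $\varepsilon$. If also $\lambda\le1/4$, then $\operatorname{Var}L^Q(u)\le8\lambda H^2$.*

By (a) and (c), row-independent errors with $\Delta=o(H^{-1/2})$ are harmless for most individual masks. This holds even when the per-token KL divergence is far above $1/H$.

**Theorem 4.3 (Exact repairs).**

*(a) In the setting of Section 3.2, the planted model terminates almost surely. From every prompt, its average answer distribution equals the dense one, and $\mathbb E\tau\le L^P(u)$. Equality holds if $W>0$ almost surely.*

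*(b) In the setting of Section 3.3, an on-policy fixed point exists for every $\varepsilon$ and $u$. Every fixed point has exactly the dense mean length and answer distribution from $u$.*

Neither part restricts the horizon or the size of the errors. By Markov's inequality, a single planted mask has, with probability at least $1/3$, both mean length and error rate at most three times the dense values on a given prompt distribution.

## 5 EXTREMAL CHAINS

We now show that the bounds are attained. Proofs are in Appendix C, and $c,C>0$ denote absolute constants.

### 5.1 Search trees attain the comparison

In a *search tree*, the states are the vertices of a finite tree. One vertex is the answer, and the tokens at a state are its neighbors.

**Theorem 5.1.** *Let the errors be i.i.d. $N(0,\Delta/2)$, so that logit gaps have variance $\Delta$. On every search tree,*

$$\mathbb E\tau=\max_{P'\in\mathcal B(\Delta/2)}L^{P'}(u).$$

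*For each $k$, the ratio of the two sides of the second inequality in (3), with $\beta_j=(j-\frac12)\Delta$, tends to one along a sequence of chains.*

On a search tree, random errors therefore cost exactly as much as an adversary who lowers the logit of every correct move by $\Delta/2$.

### 5.2 The mean and tail rates are tight

**Theorem 5.2.** *Let the errors be i.i.d. $N(0,\Delta/2)$, with $0<\Delta\le1$ and $H\ge4$.*

*(a) The supremum of $\mathbb E\tau/H_0$ over chains with $H_0\le H$ is $\exp\Theta(\lambda+\lambda^2)$.*

*(b) If $t$ is as in Theorem 4.2(b) and $\log t\le H/100$, some chain with $H_0\le H$ has*

$$\Pr(\tau>tH)\ge\frac18\exp\Big(-\frac{81(\log t)^{3/2}}{\lambda}\Big).$$

### 5.3 Teacher forcing does not prevent collapse

A large mean could be caused by a few bad masks. The next example fails for almost all of them.

**Theorem 5.3.** *Let $\Delta\le1$ and $\lambda\ge C$. There is a chain with types, with $H_0\le H$, and with row-independent errors of kind (M) satisfying $\mathbb EQ=P$, such that for at least 99% of masks*

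$$\Pr(\tau\le tH\mid\text{mask})\le9t\,e^{-c\lambda^2}\qquad\text{for all }t>0.$$

*The same holds after the teacher-forced fit. In a variant of the chain, accuracy falls from at least $1-e^{-c\lambda^2}$ to at most $e^{-c\lambda^2}$ for these masks.*

Since $\mathbb EQ=P$, redrawing the mask at every token would do no harm here. By Theorem 4.3(b), an on-policy fixed point for the same biases restores the dense mean length and accuracy.

## 6 DISCUSSION AND FUTURE WORK

For centered errors in a Markov chain, length inflation is a second-order effect that can compound exponentially. Its worst case is governed by $\Delta\sqrt H$. In the settings of Sections 3.2 and 3.3, the inflation of the mean can be cancelled while the per-token errors remain.

This does not settle the capacity question for transformers. Calibrated masks need not give centered errors. Weight sharing can make $\Delta$ much larger than the per-token variance, and the usual KL bound may then be better. The mask update needs separate control of each state, and the weight update needs a sufficient set of types. We prove that on-policy fixed points exist, but not that training converges to them.

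Theorem 4.1 gives a tail exponent of about $\gamma/\Delta$ for a chain that tolerates perturbations of size $\gamma$. On the line, the exponent of Kesten et al. (1975) is $2\gamma/\Delta$. We leave open whether that larger exponent holds for every chain.

## REFERENCES

R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*, 2024.

Anonymous. Trust-region on-policy sparse optimization for pruning reasoning language models. Submitted to *ICLR*, 2027.

M. Dereziński, M. Warmuth, and D. Hsu. Correcting the bias in least squares regression with volume-rescaled sampling. *AISTATS*, 2019.

C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 37, 1966.

N. Enriquez and C. Sabot. Random walks in a Dirichlet environment. *Electron. J. Probab.*, 11, 2006.

B. A. Felicio. How compression breaks long chain-of-thought: Collapse, dilation and non-termination. arXiv:2612.11997, 2026.

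D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

S. Kalikow. Generalized random walk in a random environment. *Ann. Probab.*, 9, 1981.

H. Kesten, M. Kozlov, and F. Spitzer. A limit law for random walk in a random environment. *Compositio Math.*, 30, 1975.

J. Kim, D. Wu, J. Lee, and T. Suzuki. Metastable dynamics of chain-of-thought reasoning: Provable benefits of search, RL and distillation. *ICML*, 2025.

S. Kolawole et al. A tilted bowl is not a slippery slope: Compressing looped models. arXiv:2609.39277, 2026.

R. Lucas et al. Reasoning models can be accurately pruned via chain-of-thought reconstruction. *ICLR*, 2026.

R. Lyons and R. Pemantle. Random walk in a random environment and first-passage percolation on trees. *Ann. Probab.*, 20, 1992.

S. Mannor, D. Simester, P. Sun, and J. Tsitsiklis. Bias and variance approximation in value function estimates. *Management Science*, 53, 2007.

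M.-A. Nguyen et al. To reason but not to stop: Understanding and recovering pruned large reasoning models. arXiv:2610.19934, 2026.

C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 65, 1993.

S. Ross, G. Gordon, and D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

C. Sabot. Ballistic random walks in random environment at low disorder. *Ann. Probab.*, 32, 2004.

F. Solomon. Random walks in a random environment. *Ann. Probab.*, 3, 1975.

A.-S. Sznitman. Slowdown estimates and central limit theorem for random walks in random environment. *J. Eur. Math. Soc.*, 2, 2000.

D. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

## A ANALYSIS OF THE COMPARISON

### A.1 Setup

Write $W(x,y)=P(y\mid x)e^{\varepsilon(x,y)}$. A smooth positive function $F(\varepsilon)$ is *$k$-regular* if adding a vector $v$ to any one row changes $\log F$ by at most $k\operatorname{osc}v$. Regularity constants add under products. Regular functions grow at most exponentially, so all expectations below are finite.

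A function is *upstream of $x$* if it depends only on rows $x'\preceq x$. We write $\mathbb E_Fg=\mathbb E[Fg]/\mathbb EF$.

We use two standard facts.

**Flow conservation.** The flow from $u$ of any terminating model satisfies

$$\sum_yf(x,y)=\mathbf 1\{x=u\}+\sum_{(w,a):\,w\cdot a=x}f(w,a). \tag{4}$$

Conversely, suppose $f(x,y)=g(x)P'(y\mid x)$ satisfies (4) and $P'$ terminates from every state. Then $f=f^{P'}(u;\cdot)$, because the linear system for $g$ is nonsingular.

**Bounded tilts.** If the log-density between two distributions has oscillation at most $\beta$, Hoeffding's lemma bounds their KL divergence by $\beta^2/8$. Pinsker's inequality then bounds their total variation by $\beta/4$.

### A.2 Lemmas

**Lemma A.1 (Sensitivity to one row).** *For $r\ge0$, the function $J(\varepsilon)=\sum_{x,y}r(x,y)f^Q(u;x,y)$ is identically zero or 1-regular. Moreover, $G^Q(u,x)$ and $f^Q(u;x,y)$ are upstream of $x$.*

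*Proof.* Fix a state $x'$ and regard $r$ as a reward. Let $A$ be the expected reward collected before reaching $x'$, and let $B$ be the probability of reaching $x'$. After token $a$ is emitted at $x'$, let $e_a$ be the probability of never returning. Let $r_a$ be the expected reward up to the next return or termination, including that token.

These numbers are nonnegative and do not depend on row $x'$. Summing over excursions, with $W_a=W(x',a)$, gives

$$J=A+B\,\frac{\sum_aW_ar_a}{\sum_aW_ae_a}=\frac{\sum_aW_a(Ae_a+Br_a)}{\sum_aW_ae_a}. \tag{5}$$

Adding $v$ to the row multiplies the numerator and the denominator by factors in $[e^{\min v},e^{\max v}]$. This proves the first claim.

For the second, $G^Q(u,x)$ is a sum of probabilities of paths ending at $x$. Every state on such a path is $\preceq x$. □

**Lemma A.2 (Tilted means).** *If $F$ is $k$-regular and upstream of $x$, then*

$$\mathbb E_F[\varepsilon(x,y)-\varepsilon(x,z)]\le k\Delta .$$

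*For row-independent errors, $F$ need not be upstream.*

*Proof.* Put $g=\varepsilon(x,y)-\varepsilon(x,z)$.

Under (G), let $v_{x'}(a)=\operatorname{Cov}(g,\varepsilon(x',a))$. Gaussian integration by parts and regularity give

$$\mathbb E_Fg=\sum_{x'\preceq x}\mathbb E_F\langle\nabla_{x'}\log F,\,v_{x'}\rangle\le k\sum_{x'\preceq x}\operatorname{osc}v_{x'}\le k\Delta. \tag{6}$$

Under (M), changing $m_i$ changes $\log F$ by at most $a_i=k\sum_{x'\preceq x}c_i(x')$. Under the tilt, the law of $m_i$ given $m_1,\dots,m_{i-1}$ therefore has a log-density of oscillation at most $a_i$ with respect to its original law.

Couple the tilted and original masks optimally, one coordinate at a time. They disagree at coordinate $i$ with probability at most $a_i/4$. Since $\mathbb Eg=0$,

$$\mathbb E_Fg\le\sum_ic_i(x)\,a_i/4\le k\Delta .$$

For row-independent errors, only $x'=x$ contributes in either calculation, whatever other rows $F$ depends on. □

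**Lemma A.3 (Comparison under a tilt).** *Let $R$ be $(k-1)$-regular and upstream of $u$. Then $\mathbb E_Rf^Q(u;\cdot)=f^{P'}(u;\cdot)$ for some $P'\in\mathcal B(\beta_k)$. For row-independent errors, $R$ need not be upstream.*

*Proof.* The average $\bar f=\mathbb E_Rf^Q(u;\cdot)$ satisfies (4). Define $P'(y\mid x)\propto\bar f(x,y)$ at states reachable from $u$, and $P'=P$ elsewhere. Then $P'$ has the same support as $P$, so it terminates and $\bar f=f^{P'}(u;\cdot)$.

Fix a reachable $x$ and put $\Gamma=G^Q(u,x)/\sum_aW(x,a)$. Up to a constant, the logit error of $P'$ at $x$ is $b(y)=\log\mathbb E[R\,\Gamma e^{\varepsilon(x,y)}]$. For tokens $y,z$, let

$$F_\theta=R\,\Gamma\,e^{\theta\varepsilon(x,y)+(1-\theta)\varepsilon(x,z)},\qquad g=\varepsilon(x,y)-\varepsilon(x,z).$$

Differentiating $\log\mathbb EF_\theta$ gives

$$b(y)-b(z)=\int_0^1\mathbb E_{F_\theta}g\,d\theta. \tag{7}$$

The function $F_\theta$ is a constant multiple of $R\,f^Q(u;x,y)^\theta f^Q(u;x,z)^{1-\theta}$. By Lemma A.1 it is $k$-regular. It is upstream of $x$ whenever $R$ is upstream of $u$. Lemma A.2 bounds (7) by $k\Delta$.

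For row-independent Gaussian errors, we evaluate (6) more carefully. Only row $x$ contributes; write $v=v_x$. By (5), $\Gamma=B/\sum_aW_ae_a$, so $-\nabla_x\log\Gamma$ is a probability vector. Hence

$$\mathbb E_{F_\theta}g\le(k-1)\Delta+\theta v(y)+(1-\theta)v(z)-\min_av(a).$$

For every token $a$, writing $\varepsilon_a=\varepsilon(x,a)$,

$$\frac{v(y)+v(z)}2-v(a)=\frac{\operatorname{Var}(\varepsilon_y-\varepsilon_a)-\operatorname{Var}(\varepsilon_z-\varepsilon_a)}2\le\frac\Delta2 .$$

Thus (7) is at most $(k-\frac12)\Delta$. □

**Lemma A.4 (Deterministic perturbations).** *For $P'\in\mathcal B(\beta)$, the rollout laws of $P$ and $P'$ are within total variation $\beta\sqrt H/4$. Moreover,*

$$H_\beta\le8He^{\beta^2H/4},\qquad|L^{P'}(u)-L^P(u)|\le\beta\sqrt H\,H_\beta .$$

*In particular, $H_\beta\le H/(1-\beta\sqrt H)$ when $\beta\sqrt H<1$.*

*Proof.* Let $p,p'$ be the two rollout laws from any state. The chain rule gives $D_{\rm KL}(p\|p')\le\beta^2H/8$, and Pinsker's inequality gives the first claim.

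The event $E=\{\tau\le2H\}$ has $p(E)\ge\frac12$. Data processing gives

$$\tfrac12\log\frac1{p'(E)}-\log2\le\frac{\beta^2H}8,$$

so $p'(E)\ge\frac14e^{-\beta^2H/4}$. Applying this to successive blocks of $\lfloor2H\rfloor$ tokens bounds $H_\beta$.

Under either law, the Markov property gives $\mathbb E\binom{\tau+1}2=\sum_xG(u,x)L(x)\le H_\beta^2$. Hence $\mathbb E\tau^2\le2H_\beta^2$. By Cauchy–Schwarz and the inequality $\sum(\sqrt p-\sqrt{p'})^2\le D_{\rm KL}(p\|p')$,

$$\Big|\sum\tau\,(p-p')\Big|^2\le2\sum\tau^2(p+p')\cdot\sum(\sqrt p-\sqrt{p'})^2\le8H_\beta^2\cdot\frac{\beta^2H}8 .$$

The last claim follows from $H_\beta\le H+\beta\sqrt H\,H_\beta$. □

### A.3 Main Results

*Proof of Theorem 4.1.* Part (a) is Lemma A.3 with $R=1$.

For (b), the binomial coefficient counts the tuples $0\le t_1\le\dots\le t_k<\tau$. With $x_0=u$, the Markov property gives

$$M_k:=\mathbb E\binom{\tau+k-1}k=\sum_{x_1,\dots,x_k}\mathbb E\prod_{j=1}^kG^Q(x_{j-1},x_j).$$

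Fix $x_1,\dots,x_{k-1}$ and let $R$ be the product of the first $k-1$ factors. Unless it vanishes identically, $R$ is $(k-1)$-regular and upstream of $x_{k-1}$. Lemma A.3, started from $x_{k-1}$, yields

$$\sum_{x_k}\mathbb E[R\,G^Q(x_{k-1},x_k)]=\mathbb ER\cdot\mathbb E_RL^Q(x_{k-1})\le\mathbb ER\cdot H_{\beta_k}.$$

Summing gives $M_k\le M_{k-1}H_{\beta_k}$, and $M_0=1$. □

*Proof of Theorem 4.2.* Part (a) follows from Theorem 4.1(a) and Lemma A.4 with $\beta=\Delta$.

For (b), Markov's inequality, (3) and Lemma A.4 give

$$\Pr(\tau>tH)\le\big(8k\,e^{k^2\lambda^2/4}/t\big)^k .$$

Take $k=\lfloor\sqrt{\log t}/\lambda\rfloor\ge1$. Then $8k\le t^{1/4}$ and $e^{k^2\lambda^2/4}\le t^{1/4}$, so the bound is at most $t^{-k/2}$. Finally, $k\ge\sqrt{\log t}/(2\lambda)$.

For (c), let $J(Q)$ be the answer probability or the mean length. We may assume it is not identically zero. Apply Lemma A.3 with $R=1$ and with $R=J$. This gives $P'\in\mathcal B(\Delta)$ and $P''\in\mathcal B(2\Delta)$ with

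$$\operatorname{Var}J=J(P')\big(J(P'')-J(P')\big).$$

For an answer probability, Lemma A.4 bounds this by $2\lambda/4+\lambda/4$. For the length and $\lambda\le\frac14$, we have $H_\Delta\le\frac43H$ and $H_{2\Delta}\le2H$. The variance is then at most $\frac43H(4\lambda H+\frac43\lambda H)\le8\lambda H^2$. □

## B ANALYSIS OF THE REPAIRS

*Proof of Theorem 4.3(a).* Define a matrix indexed by working states:

$$\Lambda_W(x,x')=\sum_yW(x,y)\big(\mathbf 1\{x'=x\}-\mathbf 1\{x'=x\cdot y\}\big).$$

Call an assignment $T$ of one token to each working state a *forest* if following it always leads to an answer. The directed matrix-tree theorem states that

$$Z(W):=\det\Lambda_W=\sum_{\text{forests }T}\ \prod_xW(x,T(x)).$$

The theorem of Wilson (1996) states that step 1 returns $T$ with probability $\prod_xP(T(x)\mid x)/Z(P)$. Summing over $T$ shows that the planted law has density $Z(W)/Z(P)$ with respect to the original law of $W$. In particular, $Z(W)>0$ almost surely under the planted law, so the model terminates.

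When $Z(W)>0$, Cramer's rule gives

$$f^Q(u;x,y)=\frac{N(W)}{Z(W)},\qquad N(W)=\operatorname{adj}(\Lambda_W)_{u,x}\,W(x,y).$$

This adjugate entry omits row $x$, so $N$ is linear in each row of $W$. Independence gives $\mathbb EN(W)=N(P)$ under the original law. Also $N\ge0$ for positive $W$, and hence for nonnegative $W$ by continuity. Therefore

$$\mathbb E_{\rm planted}f^Q(u;x,y)=\frac{\mathbb E[N(W)\mathbf 1\{Z(W)>0\}]}{Z(P)}\le f^P(u;x,y), \tag{8}$$

with equality if $W>0$ almost surely.

Summing (8) over all pairs proves the claim on length. Over the pairs that enter an answer, both sides of (8) sum to one. Equality must then hold for each such pair, which proves the claim on answers. □

*Proof of Theorem 4.3(b).* We ignore types that cannot be reached from $u$. Let

$$\bar f_b(s,y)=\sum_{x:\,s(x)=s}f^{Q_b}(u;x,y).$$

Objective (2) is convex in $b'$. Its gradient vanishes at $b'=b$ exactly when

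$$\bar f_b(s,y)=P(y\mid s)\sum_z\bar f_b(s,z)\qquad\text{for all }s,y. \tag{9}$$

Summing (4) over each type shows that $\bar f_b$ satisfies flow conservation on the chain of types. Under (9), it is therefore the dense flow on that chain. This flow determines the mean length and the answer distribution.

For existence, let $Z_b(x)$ be the normalizer of $Q_b(\cdot\mid x)$. Then $\bar f_b(s,y)=P(y\mid s)e^{b(s,y)+D_b(s,y)}$, where

$$D_b(s,y)=\log\sum_{x:\,s(x)=s}\frac{G^{Q_b}(u,x)}{Z_b(x)}\,e^{\varepsilon(x,y)} .$$

Each $D_b(s,\cdot)$ has oscillation at most $\omega=\max_x\operatorname{osc}\varepsilon(x,\cdot)$. The map sending $b$ to the array $\max_zD_b(s,z)-D_b(s,y)$ is thus a continuous self-map of the cube with coordinates in $[0,\omega]$. By Brouwer's theorem it has a fixed point. There $b+D_b$ does not depend on $y$, so (9) holds. □

## C ANALYSIS OF THE EXTREMAL CHAINS

*Proof of Theorem 5.1.* Root the tree at the answer. For a child $z$ of $x$, put $\rho(x,z)=Q(z\mid x)/Q(\text{parent}\mid x)$. By first-step analysis, the mean time $t_x$ to reach the parent of $x$ satisfies

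$$t_x=1+\sum_z\rho(x,z)(1+t_z). \tag{10}$$

The length $L^Q(u)$ is the sum of $t_x$ along the path to the root. It is a polynomial in the ratios $\rho$ with nonnegative coefficients, and each monomial contains at most one ratio from each row.

Averaging over the errors therefore multiplies every dense ratio by $e^{\Delta/2}$. A model in $\mathcal B(\Delta/2)$ multiplies each ratio by at most this factor. Lowering every parent logit by $\Delta/2$ attains it for all ratios at once.

For the second claim, take one working state that stops with probability $p$ and otherwise repeats. Then $L^Q=1+\frac{1-p}pe^g$ with $g\sim N(0,\Delta)$. As $p\to0$,

$$M_k=\mathbb E(L^Q)^k\sim p^{-k}e^{k^2\Delta/2},\qquad H_\beta\sim e^\beta/p .$$

Since $\sum_{j\le k}(j-\frac12)=k^2/2$, the two sides are asymptotically equal. □

*Proof of Theorem 5.2.* Take the path $0,1,\dots,n$, with prompt $0$ and answer $n$. At each interior state, the dense odds of stepping back are $e^{-\gamma}$. By (10),

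$$L^Q(0)=n+2\sum_I\exp\sum_{i\in I}(g_i-\gamma), \tag{11}$$

where the $g_i$ are i.i.d. $N(0,\Delta)$. Here $I$ ranges over the $n(n-1)/2$ nonempty intervals of $\{1,\dots,n-1\}$, whose average size is $(n+1)/3$. The dense horizon is $n^2$ if $\gamma=0$, and at most $3n/\gamma$ if $0<\gamma\le1$.

(a) The upper bound is Theorem 4.2(a), applied with horizon $H_0$.

For the lower bound, first take $\gamma=0$ and $n=\lfloor\sqrt H\rfloor$. Then (11) gives

$$\mathbb E\tau\ge n^2+\Delta n(n^2-1)/6\ge H_0(1+\lambda/16).$$

This suffices when $\lambda\le36$. When $\lambda>36$, take $\gamma=\Delta/4$ and $n=\lfloor\Delta H/12\rfloor$. Then $H_0\le H\le n(n-1)$. Averaging (11) and applying Jensen's inequality over intervals gives

$$\mathbb E\tau\ge n(n-1)e^{\Delta(n+1)/12}\ge He^{\lambda^2/144}.$$

(b) The hypotheses imply $\log t\ge8$ and $H\ge800$. Take $n=\lceil\sqrt{H\log t}\,\rceil$ and $\gamma=3n/H\le1$. Then $H_0\le H$ and $n(n-1)\ge2H$.

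Let $Y$ be the average of $\sum_{i\in I}(g_i-\gamma)$ over intervals. Jensen's inequality gives $L^Q(0)\ge2He^Y$. The variable $Y$ is Gaussian with mean $-n(n+1)/H\ge-2\log t$. Its coefficients on the $g_i$ sum to $(n+1)/3$, so its variance is at least $\Delta n/9$ by Cauchy–Schwarz. The bound $\Pr(N(0,1)\ge z)\ge\frac14e^{-z^2}$ now gives

$$\Pr(Y\ge\log t)\ge\tfrac14\exp\big(-81(\log t)^{3/2}/\lambda\big).$$

Fix errors in this event, so that $L:=L^Q(0)\ge2tH$. State $0$ has the largest mean remaining length. Hence $L\le tH+\Pr(\tau>tH\mid\varepsilon)\,L$, and the conditional probability is at least $\frac12$. □

*Proof of Theorem 5.3.* Put $n=\lfloor H/9\rfloor$ and $\eta=\tanh(\sqrt\Delta/2)$, so that $\eta^2\ge\Delta/5$. Let $r=e^{-n\eta^4/128}$. Since $H\ge\lambda^2\ge C^2$, for large $C$ we have $n\ge H/18$ and $r\le e^{-c\lambda^2}\le\frac12$.

*The chain.* A round has $n$ steps, and the state records the step number and the score so far. A step proceeds as follows.

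1. The model emits a uniform label from $\{1,\dots,M\}$. The state keeps this label until the step ends.
2. At the resulting *choice state*, it emits *accept* or *check*, each with probability $\frac12$. Accepting scores 1 and ends the step.
3. After checking, it emits *reject* or *retry*, each with probability $\frac12$. Rejecting scores 0 and ends the step. Retrying returns to the same choice state.

After $n$ steps, the chain stops if the score is at least $(\frac23-\frac{\eta^2}{16})n$. Otherwise it starts a new round. The type of a state is the state with its label removed.

A dense step takes three tokens in expectation and scores 1 with probability $\frac23$. By Hoeffding's inequality, a round fails with probability at most $r$. Finishing the current round takes at most $3n$ tokens in expectation, so $H_0\le3n+2\cdot3n\le H$.

*The mask.* At each choice state, the logit gap is the sum of two weights, $\sqrt\Delta$ and $-\sqrt\Delta$. The mask deletes one of them uniformly at random, independently across states. Other states have no error. This is model (M) with $c_i=2\sqrt\Delta$ at the affected state, so its parameter is $\Delta$. The acceptance probability becomes $(1+\xi)/2$ with $\xi=\pm\eta$, so $\mathbb EQ=P$.

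*The collapse.* Given $\xi$, a step scores 1 with probability $2(1+\xi)/(3+\xi)$. The average over the two signs is

$$2-\frac{12}{9-\eta^2}\le\frac23-\frac{4\eta^2}{27}.$$

The number of types does not depend on $M$. As $M\to\infty$, the fraction of positive signs therefore tends to $\frac12$ in probability, simultaneously in every choice type.

The teacher-forced fit leaves the error-free types unchanged. In a choice type, it shifts the logit gap so that the acceptance probability averages to $\frac12$ over labels. This shift tends to zero as the fraction of positive signs tends to $\frac12$.

Since $\frac4{27}>\frac18$, we can choose $M$ so that the following holds for 99% of masks, both before and after the fit: every step scores 1 with probability at most $\frac23-\frac{\eta^2}8$, given the previous steps.

By Hoeffding's inequality, each round then stops with probability at most $r$. A round takes at least $2n$ tokens, so

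$$\Pr(\tau\le tH\mid\text{mask})\le\frac{tH}{2n}\,r\le9tr .$$

For the variant, replace the restart by a wrong answer. The dense accuracy is then at least $1-r$, and the pruned accuracy is at most $r$. □
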